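# The cost of removing gain from Leontief substitution flow problems

Claude

*Autonomous unpublished manuscript*

Gainfree Leontief substitution flow problems are solved by a linear number of rounds of value iteration. We ask whether a problem with gain cycles can be rewritten as a gainfree one of comparable size, using auxiliary vertices, arbitrary real weights and a linear change of costs. The answer is no, even if a small error is allowed. Some Markov decision problems with $n$ hyperarcs and $O(\log^2 n)$-bit probabilities require size $n^{\Omega(\log n)}$ for additive error $2^{-O(\log^2 n)}$ on costs in $[0,1]$. Hence no cost-independent scheme of minimizations, additions and positive scalings solves all discounted Markov decision problems with a weakly polynomial number of operations. Exact reformulation can require size $2^{\Omega(n)}$ at discount factor $3/4$. If tail weights may exceed one and costs may have either sign, size $2^{\Omega(n)}$ can be required even to obtain polynomially many bits of the optimum of a generalized network.

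*Key words:* Leontief matrices, gainfree flows, extended formulations, value iteration, Markov decision processes, tropical circuits.

## Introduction

We use the terminology of Jeroslow, Martin, Rardin and Wang (1992). A *Leontief substitution flow problem* is a linear program $\min\{cx \mid Ax=b,\ x\ge0\}$ in which $b\ge0$ and each column of $A$ has at most one positive entry, equal to $1$. Rows are *vertices* and columns are *hyperarcs*. The positive entry of a column marks its *head*. The negative entries mark its *tails*, and their magnitudes are the *tail weights*. The problem is *gainfree* if the tail weights along every directed cycle have product at least one.

Building on Veinott (1968), Jeroslow et al. showed that extreme solutions of gainfree problems have acyclic support, so that value iteration is strongly polynomial. Kimura and Makino (2023) added certificates of infeasibility and unboundedness. Much of the value of the class comes from reformulation: with auxiliary variables, many combinatorial problems become gainfree flows (Martin, Rardin and Campbell, 1990). Yet discounted Markov decision problems, the best known Leontief systems, have gain on every cycle.

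This paper asks whether reformulation can remove gain as well. The question matters for algorithms, because each cost-independent way of reordering, unrolling or enlarging the state space of value iteration is a gainfree reformulation.

Section 1 shows that every intermediate quantity in a reformulation has an essentially fixed demand vector. Section 2 deduces an exponential lower bound for exact reformulations. Exactness is a strong requirement, since for a fixed discount factor truncated value iteration already gives small error at small size. The main results therefore concern approximation. Section 3 proves a superpolynomial bound for Markov decision problems when only polylogarithmically many bits of the optimum are wanted. Section 4 proves an exponential bound for generalized networks with signed costs. Section 5 gives the consequences for algorithms and polyhedral representations.

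The closest earlier work is that of Hertrich and Stargalla (2026). They introduced the circuits used in Section 1 and proved exponential lower bounds for exact optimization over bipartite perfect matchings and directed spanning trees. They raise approximation as a further problem. Fiorini and Pashkovich (2015) bounded formulations by ordinary uncapacitated flows, and Jukna and Seiwert (2020) studied approximation by circuits without scaling. Bounds derived from extension complexity, as in Hertrich and Loho (2024), cannot apply here, because our problems are small linear programs to begin with.

For Markov decision problems, lower bounds are known for standard value iteration (Littman, Dean and Kaelbling, 1995; Feinberg and Huang, 2014), for first-order methods run for fewer iterations than there are states (Goyal and Grand-Clément, 2023), for policy iteration (see Zhong and Ye, 2026) and for straight line complexity (Kaul and Végh, 2026). Our bounds concern the total size of any monotone scheme, of any depth, after unlimited preprocessing of the constraint matrix.

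Several tools are borrowed. Traces go back to Jerrum and Snir (1982). Giving each state many labelled copies is the lifting device of monotone complexity (Raz and McKenzie, 1999). The families of partial assignments in Section 3 are of the kind used by Atserias and Dalmau (2008). Section 4 uses cancelling edge variables on an expander, as in Urquhart (1987), and an annihilating polynomial in the manner of Strassen (1974).

## 1. Reformulation setting

Consider a feasible problem with $n$ hyperarcs, feasible region $P$ and optimal value $v(c)$. A *gainfree reformulation* consists of a gainfree Leontief substitution system $A'z=b'$, $z\ge0$, and a real matrix $\Gamma$ with $n$ rows. Its value is

$$v'(c)=\min\{c\Gamma z \mid A'z=b',\ z\ge0\}.$$

The data $A'$, $b'$, $\Gamma$ may depend in any way on $A$ and $b$, but not on $c$. The *size* is the total number of rows, columns and nonzero entries of $A'$. We use two sets of costs,

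$$C^+=[0,1]^n,\qquad C^\pm=\{c\in[-1,1]^n \mid v(c)\text{ is finite}\}.$$

The reformulation has *error $\varepsilon$* on such a set if $|v'(c)-v(c)|\le\varepsilon$ throughout the set. A single vertex, with one source hyperarc for each extreme point of $P$, gives error zero on $C^\pm$. Thus size $O(2^n)$ always suffices.

A *circuit* is an acyclic arrangement of gates, each holding a polytope $Q_g\subseteq\mathbb R^n_+$:

- An *input* gate holds the zero vector or a unit vector.
- A *sum* gate holds $\alpha Q_{g'}+\beta Q_{g''}$, for earlier gates $g',g''$ and constants $\alpha,\beta\ge0$.
- A *min* gate holds $\operatorname{conv}(Q_{g'}\cup Q_{g''})$.

The last gate, called out, holds a polytope $Q$. The circuit computes $\min\{cq\mid q\in Q\}$, and its error is defined as above.

**Lemma 1.1.** *A gainfree reformulation of size $s$ with error $\varepsilon$ on $C^+$ or $C^\pm$ yields a circuit with $O(ns^2)$ gates and error $(n+1)\varepsilon$ on the same set.*

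**Proof.** Let $A'$ have $m$ rows and tail weights $a_{ej}$, and put $c'=c\Gamma$. Starting from $u^0_i=+\infty$, define

$$u_i^t=\min\Big\{c'_e+\sum_j a_{ej}u_j^{t-1}\ \Big|\ e\text{ has head }i\Big\}.$$

These values do not increase with $t$. Each finite $u_i^t$ is the cost of a flow meeting a unit demand at $i$. Hence $b'u^m\ge v'(c)$, where rows with $b'_i=0$ are omitted.

Suppose $v'(c)$ is finite, and let $z$ be an optimal extreme point. Its support is acyclic and has no headless hyperarc (Jeroslow et al., 1992, Lemmas 2.3–2.4 and Theorem 2.5). Every vertex it touches is the head of a support hyperarc. Give these vertices levels $\ell(i)\in\{1,\dots,m\}$ increasing from tails to heads. The numbers $\bar u_i=u_i^{\ell(i)}$ are finite and satisfy $\bar u_i\le c'_e+\sum_ja_{ej}\bar u_j$ on the support. Multiplying by $z_e$ and summing gives $b'u^m\le b'\bar u\le v'(c)$.

Whether $u_i^t$ is infinite does not depend on $c$, so infinite terms can be deleted. This leaves $O(s^2)$ sum and min gates, whose inputs are columns of $\Gamma$.

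It remains to make the polytopes nonnegative. Let $l_g$ be the coordinatewise minimum of the polytope at $g$, and translate that polytope by $-l_g$. Inputs become zero and sum gates keep their form. At a min gate we must first add the vectors $l_{g'}-l_g\ge0$ and $l_{g''}-l_g\ge0$ to the two arguments, which takes $O(n)$ gates. Taking $c$ to be a unit vector shows $l_{\rm out}\ge-\varepsilon\mathbf 1$. We finish by adding the nonnegative vector $l_{\rm out}+\varepsilon\mathbf 1$. The value computed differs from $v'(c)$ by at most $n\varepsilon$. □

A *trace* selects one argument of each min gate, turning it into a sum gate with coefficients $1$ and $0$. It determines a point $y_g\in Q_g$ at every gate, with

$$y_g=\alpha y_{g'}+\beta y_{g''} \tag{1}$$

at gates other than inputs. For every $c$, some trace has $y_{\rm out}$ optimal over $Q$.

A trace also determines *multipliers*. Put $\lambda_{\rm out}=1$, and let $\lambda_g$ be the sum, over all uses of $g$ as an argument of a gate $h$, of $\lambda_h$ times the coefficient of that use. Gate $g$ is *active* if $\lambda_g>0$. Replacing $y_g$ by another vector and recomputing the later gates shows that

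$$\lambda_gy_g\le y_{\rm out},\qquad y_{\rm out}+\lambda_g(y-y_g)\in Q\quad\text{for all }y\in Q_g. \tag{2}$$

**Lemma 1.2.** *Assign numbers $\Phi_g$ and $\rho_g\ge0$ to the active gates of a trace. Suppose $\Phi_g\le0$ at inputs, and at the other active gates*

$$\Phi_g\le\rho_g+\alpha(\Phi_{g'}+\rho_{g'})+\beta(\Phi_{g''}+\rho_{g''}),$$

*where terms with coefficient zero are omitted. Then $\Phi_{\rm out}\le2\sum_g\lambda_g\rho_g$.*

**Proof.** Multiply the inequality at $g$ by $\lambda_g$ and sum. By the definition of the multipliers, every $\Phi_g$ except $\Phi_{\rm out}$ cancels, and $\rho_g$ receives coefficient at most $2\lambda_g$. □

The next lemma underlies all of our bounds. A gate may produce different flows for different costs, but it must always meet nearly the same demands. Write $y^J$ for $y$ with the coordinates outside $J$ set to zero.

**Lemma 1.3.** *Let the columns of $A$ have $\ell_1$ norm at most $3$. Suppose that either*

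(i) *a circuit has error $\varepsilon$ on $C^\pm$; or*

(ii) *a circuit has error $\varepsilon$ on $C^+$, and the total flow $\mathbf 1x$ is constant on $P$.*

*Put $\eta=33\varepsilon$. Then there are vectors $b_g$, one for each gate, such that every set $J$ of hyperarcs that carries a feasible flow has a trace with*

$$\|Ay^J_{\rm out}-b\|_1\le\eta,\qquad \lambda_g\|Ay_g^J-b_g\|_1\le\eta\quad\text{for all }g. \tag{3}$$

**Proof.** We first find a trace whose output $q$ has two properties:

(a) the coordinates of $q$ outside $J$ sum to at most $3\varepsilon$;

(b) every $q'\in Q$ with $\mathbf 1q'\le\mathbf 1q$ is within $\ell_1$ distance $4\varepsilon$ of $P$.

In case (i), take a trace optimal for the cost that is $0$ on $J$ and $1$ elsewhere. This gives (a). A point of $Q$ at distance more than $\varepsilon$ from $P$ would be separated from $P$, with gap more than $\varepsilon$, by some $c\in C^\pm$. This gives (b).

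In case (ii), let $\mathbf 1x=H$ on $P$. Take a trace optimal for the cost that is $1/2$ on $J$ and $1$ elsewhere. If $\zeta$ is the sum in (a), then $\mathbf 1q+\zeta\le H+2\varepsilon$. The cost $\mathbf 1$ gives $\mathbf 1q\ge H-\varepsilon$. Hence $\zeta\le3\varepsilon$ and $\mathbf 1q\le H+2\varepsilon$. For any $q'\in Q$, the minimax theorem gives

$$\min_{p\in P}\|(p-q')^+\|_1=\max_{c\in C^+}\min_{p\in P}c(p-q')\le\varepsilon.$$

If $\mathbf 1q'\le\mathbf 1q$, the minimizing $p$ satisfies $\|q'-p\|_1=\mathbf 1(q'-p)+2\|(p-q')^+\|_1\le4\varepsilon$. This gives (b).

Now fix a minimizer $y_g^*$ of $\mathbf 1y$ over $Q_g$ and put $b_g=Ay_g^*$. This choice does not depend on $J$. By (2), property (b) applies to both $q$ and $q+\lambda_g(y_g^*-y_g)$. Thus $\|Aq-b\|_1\le12\varepsilon$ and $\lambda_g\|Ay_g-b_g\|_1\le24\varepsilon$. By (a) and (2), restriction to $J$ adds at most $9\varepsilon$ to each bound. □

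The restricted vectors still satisfy (1) and the inequality in (2), and at inputs they are still zero or unit vectors. From now on we work with them and drop the superscript.

## 2. Exact reformulations

Call a problem *substochastic* if every hyperarc has a head and has tail weights summing to at most one. This is a Markov decision problem. A hyperarc is an action available at its head, the tail weights are transition probabilities, and the process stops with the remaining probability.

Let $(p_{ij})$ be a Markov chain without self-loops on a finite set $Z$. Suppose it starts at $r$ and stops with probability one from every state. Let $B$ be the nonsingular matrix with columns $e_i-\sum_jp_{ij}e_j$.

The *$N$-fold lift* of the chain has vertices $(i,\ell)$ for $i\in Z$ and *labels* $\ell\in\{1,\dots,N\}$. For each $(i,\ell)$ and each choice of labels $\ell_j$ for the successors $j$ of $i$, there is a hyperarc with head $(i,\ell)$ and tails $(j,\ell_j)$ of weights $p_{ij}$. There is a unit demand at $(r,1)$. Summing a feasible flow over labels gives $B^{-1}e_r$, so total flow is constant on the feasible region.

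**Lemma 2.1.** *Let $1\le w<|Z|$. Suppose a circuit for the $N$-fold lift has fewer than $N^w$ gates and error $\varepsilon$ on $C^+$. Then there is a trace with restricted vectors $y_g\in\mathbb R_+^Z$, and there are sets $X_g\subseteq Z$ of at most $w+1$ states, such that with $\eta=33\varepsilon$,*

$$\|By_{\rm out}-e_r\|_1\le\eta,\qquad\lambda_g|(By_g)_i|\le2\eta\quad\text{for }i\notin X_g. \tag{4}$$

**Proof.** Take the vectors $b_g$ of Lemma 1.3. Among the vertices $(i,\ell)$ with $i\ne r$, let $Y_g$ consist of $w$ at which $|b_g|$ is largest.

Choose independent uniform labels $\omega(i)$ for $i\ne r$, and put $\omega(r)=1$. The vertices $(i,\omega(i))$ and the hyperarcs $J$ among them form a copy of the chain. This copy contains $Y_g$ with probability at most $N^{-w}$. Hence some copy contains none of the sets $Y_g$.

Apply (3) to this copy. The vector $Ay_g$ agrees with $By_g$ on the copy and vanishes elsewhere. So $\lambda_g|b_g|\le\eta$ at some vertex of $Y_g$, and therefore at every $(i,\ell)\notin Y_g$ with $i\ne r$. Let $X_g$ consist of $r$ and the states that occur in $Y_g$. Then (3) gives (4). □

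**Theorem 2.2.** *For infinitely many $n$ there is a substochastic problem with $n$ hyperarcs, each having three tails of weight $1/4$, for which every gainfree reformulation with error zero on $C^+$ has size $2^{\Omega(n)}$.*

**Proof.** For some $h>0$ and infinitely many $k$, there is a cubic graph on $k$ vertices in which every set $U$ of at most $k/2$ vertices has at least $h|U|$ outside neighbours (Hoory, Linial and Wigderson, 2006). Let the chain move to each neighbour with probability $1/4$. Its twofold lift has $n=16k$ hyperarcs.

Put $w=\lfloor hk/4\rfloor-1$, and suppose an exact circuit has fewer than $2^w$ gates. In the trace of Lemma 2.1, $y_{\rm out}=B^{-1}e_r$ has full support. Descend from the output, always moving to an argument of largest support among those with positive coefficient. We reach an active gate whose support $U$ satisfies $k/4<|U|\le k/2$.

At each outside neighbour $i$ of $U$ we have $(By_g)_i<0$, so $i\in X_g$. This gives $|X_g|>w+1$, a contradiction. Lemma 1.1 completes the proof. □

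## 3. Approximate reformulations of Markov decision problems

The problems of Theorem 2.2 are approximated to error $\varepsilon$ by $O(\log(1/\varepsilon))$ rounds of value iteration. To resist approximation we use a chain with many nested time scales.

Fix a large integer $w$ and put

$$W=6w+3,\qquad D=2W+2,\qquad d=W(D+2),\qquad\delta=2^{-D^2}.$$

The *nodes* of a complete binary tree of depth $D$ are the binary strings $\mu$ of length $|\mu|\le D$. The root is $o$, and $\bar\mu$ is the sibling of $\mu$. For $1\le i\le d$, the chain has a state $(\mu,i)$ for each node $\mu$ and a state $[\nu,i]$ for each leaf $\nu$. The *entry* of $\mu$ is $[\nu,d]$, where $\nu$ is the leftmost leaf extending $\mu$. The chain starts at the entry $r$ of $o$ and moves as follows.

- From $[\nu,i]$ it goes to $(\nu,i)$ with probability $1/i$, and otherwise to $[\nu,i-1]$.
- From $(\mu,i)$ with $\mu\ne o$, it goes to the state with the same index $i$ at the parent of $\mu$ with probability $\delta$, and otherwise to the entry of $\bar\mu$.
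- From $(o,i)$ it stops.

There are $k\le3d\,2^D$ states. From any state the chain stops within $d+D+1$ steps with probability at least $\delta^D$.

For $y\in\mathbb R^Z_+$ define rescaled flows

$$f(\mu,i)=\delta^{|\mu|}y(\mu,i),\qquad f[\nu,i]=\delta^Dy[\nu,i]/i,\qquad F_\mu=\sum_if(\mu,i),$$

and put $m(y)=\sum_\mu F_\mu$. We call the following linear forms in $y$ *tests*, and name a dual variable, or *price*, for each.

| Test | Range | Price |
|---|---|---|
| $f(\mu,i)-f(\mu0,i)-f(\mu1,i)$ | $\mu$ internal, $1\le i\le d$ | $\phi(\mu,i)$ |
| $f(\nu,i)-f[\nu,i]$ | $\nu$ a leaf, $1\le i\le d$ | $\phi(\nu,i)$ |
| $f[\nu,i]-f[\nu,i+1]$ | $\nu$ a leaf, $1\le i<d$ | $\sigma[\nu,i]$ |
| $F_{\mu1}-F_{\mu0}$ | $\mu$ internal | $\psi(\mu0)$ |

The first three kinds are *state tests*. They are the components of $By$ at states other than entries, multiplied by positive factors at most one. The last kind are *balance tests*. There are at most $k$ tests in all.

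The point of the construction is that conservation of flow in either of two sibling subtrees nearly balances them. Let $Z_\mu$ be the set of states whose node equals or extends $\mu$.

**Lemma 3.1.** *For $y\ge0$ and $\mu\ne o$,*

$$|F_\mu-F_{\bar\mu}|\le\sum_{j\in Z_\mu}|(By)_j|+\delta\,m(y).$$

**Proof.** The chain leaves $Z_\mu$ only from the states $(\mu,i)$, and from these it leaves with certainty. It enters $Z_\mu$ from each $(\bar\mu,i)$ with probability $1-\delta$. All other entering transitions come from states $(\mu',i)$ with $|\mu'|<|\mu|$. Therefore

$$\delta^{|\mu|}\sum_{j\in Z_\mu}(By)_j=F_\mu-(1-\delta)F_{\bar\mu}-\zeta,\qquad0\le\zeta\le\delta\,m(y).$$

Since also $0\le\delta F_{\bar\mu}\le\delta\,m(y)$, the lemma follows. □

Consider the linear form $F_o-\sum_Ru(R)R$, where $u(R)$ is the price of test $R$. Write $\psi(\mu1)=-\psi(\mu0)$ and $\sigma[\nu,0]=\sigma[\nu,d]=0$. The coefficients of this form are nonpositive exactly when

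$$\phi(o,i)\ge1, \tag{5}$$

$$\phi(\mu',i)\ge\phi(\mu,i)+\psi(\mu')\quad\text{for each child }\mu'\text{ of }\mu, \tag{6}$$

$$\sigma[\nu,i]\ge\sigma[\nu,i-1]+\phi(\nu,i). \tag{7}$$

There is one inequality for each coordinate of $y$. It involves the prices of the at most three tests in which that coordinate occurs.

The system (5)–(7) has no solution. By (5)–(6) the average of $\phi$ over the leaves is at least $1$, and by (7) it is at most $0$. We show that no contradiction appears if only $W$ prices are held at a time.

**Lemma 3.2.** *There is a nonempty family $\mathcal H$ of partial price assignments with these properties:*

(i) *$\mathcal H$ is closed under restriction.*

(ii) *A member that prices fewer than $W$ tests can be extended in $\mathcal H$ to any further test.*

(iii) *Each member satisfies every inequality of (5)–(7) all of whose prices it assigns.*

(iv) *All prices have magnitude at most $U=d(D+1)$.*

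**Proof.** A *promise* is a triple $\pi=(\nu,\Delta,I)$ consisting of a leaf $\nu$, a set $\Delta\subseteq\{0,\dots,D-1\}$ of exempt depths and a set $I\subseteq\{1,\dots,d\}$ of exempt indices, with $|\Delta|,|I|\le W$. Define $\operatorname{cap}_\pi(0)=1$ and

$$\operatorname{cap}_\pi(t+1)-\operatorname{cap}_\pi(t)=\begin{cases}1,&t\in\Delta,\\-1,&t\notin\Delta,\end{cases}\qquad h_\pi(i)=\begin{cases}D+1,&i\in I,\\-1,&i\notin I.\end{cases}$$

The choice of $D$ and $d$ gives

$$\operatorname{cap}_\pi(D)\le-1,\qquad\sum_{i=1}^dh_\pi(i)\le0. \tag{8}$$

The promise *covers* $(\mu,i)$ if $\mu$ is a prefix of $\nu$, possibly $\nu$ itself, and $i\notin I$. An assignment *obeys* $\pi$ if the prices that it assigns satisfy:

(a) $\psi(\mu')=-1$ whenever $\mu'\ne o$ is a prefix of $\nu$ and $|\mu'|-1\notin\Delta$;

(b) $\phi(\mu,i)\le\operatorname{cap}_\pi(|\mu|)$ whenever $\pi$ covers $(\mu,i)$;

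(c) $\sigma[\nu,i]=h_\pi(1)+\dots+h_\pi(i)$ for $1\le i<d$.

Two promises are *compatible* if their leaves differ and the depth of the last common ancestor of those leaves is exempt in at least one of the two.

Let $\mathcal H$ consist of the assignments to at most $W$ tests, with balance prices $\pm1$, that obey some set $\Pi$ of pairwise compatible promises such that:

(d) for each assigned $\sigma[\nu,i]$, some promise in $\Pi$ has leaf $\nu$;

(e) each assigned $\phi(\mu,i)$ equals $1+|\mu|$, or equals $\operatorname{cap}_\pi(|\mu|)$ for some $\pi\in\Pi$ covering $(\mu,i)$.

The empty assignment belongs to $\mathcal H$. Properties (i) and (iv) are immediate.

For (iii), condition (e) gives $\phi(o,i)=1$, which is (5). It also gives $\phi(\mu,i)\le1+|\mu|$ in all cases. So (6) holds if $\phi(\mu',i)=1+|\mu'|$. Otherwise $\phi(\mu',i)$ is the cap of a covering promise, and (6) follows from (a) and (b) for that promise. Inequality (7) involves at least one assigned $\sigma$ price, so some $\pi\in\Pi$ has leaf $\nu$. By (b) and (8), $\phi(\nu,i)\le h_\pi(i)$. Now (c) gives (7) for $i<d$, and (c) with (8) gives it for $i=d$.

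For (ii), first discard promises not needed for (d) and (e), keeping at most one for each priced state test. Then the number of promises plus the number of priced balance tests is less than $W$. There are three cases.

To assign $\phi(\mu,i)$, take the least of $1+|\mu|$ and the values $\operatorname{cap}_\pi(|\mu|)$ of the covering promises.

To price the balance test at $\mu$, consider the promises whose leaf extends $\mu$ and for which $|\mu|$ is not exempt. By compatibility, their leaves all extend the same child of $\mu$. Give that child the value $\psi=-1$. If there are no such promises, choose either child.

To assign $\sigma[\nu,i]$, use (c) for the promise with leaf $\nu$. If there is none, first create one. Let $I$ contain the indices of all assigned $\phi$ prices. Let $\Delta$ contain the depths of the nodes with priced balance tests, and the depths of the last common ancestors of $\nu$ with the leaves of $\Pi$. Both sets have at most $W$ elements. The new promise is compatible with the others and is obeyed vacuously. □

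**Theorem 3.3.** *For infinitely many $n$ there are a substochastic problem with $n$ hyperarcs and a number $\varepsilon=2^{-O(\log^2n)}$ such that every gainfree reformulation with error $\varepsilon$ on $C^+$ has size $n^{\Omega(\log n)}$. The feasible region is bounded, each hyperarc has at most two tails, and the tail weights have $O(\log^2n)$ bits.*

**Proof.** Take the $N$-fold lift of the chain, with $N=2^D$. Since $N\le n\le kN^3$, we have $D=\Theta(\log n)$. Let $\varepsilon=2^{-2D^2}$, so that $33(n+1)\varepsilon\le\delta$ for large $w$. Since $N^w=n^{\Omega(\log n)}$, it suffices to show that the circuit supplied by Lemma 1.1 has $S\ge N^w$ gates.

Suppose not, and take the trace of Lemma 2.1, with $\eta\le\delta$. Summing all rows of $B$ shows $F_o=\mathbf 1By$, so

$$|F_o(y_{\rm out})-1|\le\delta.$$

The sums of $F_\mu(y_{\rm out})$ over consecutive depths differ by a sum of state tests. By (4), the state tests at the output have total magnitude at most $\delta$. Hence each depth contributes at most $2$ to $m(y_{\rm out})$. By (2),

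$$\lambda_g\,m(y_g)\le2(D+1)\quad\text{for all }g.$$

We next attach a small set $T_g$ of tests to each active gate. For an input, $T_g$ consists of the tests involving its nonzero coordinate, if it has one. For any other gate, $T_g$ consists of the state tests of $X_g$ and the balance tests at nodes $\mu$ for which $X_g$ meets both $Z_{\mu0}$ and $Z_{\mu1}$. There are at most $w$ such nodes. In all cases $|T_g|\le2w+1=W/3$.

By (4) and Lemma 3.1, each test $R\notin T_g$ satisfies

$$\lambda_g|R(y_g)|\le2k\delta+2(D+1)\delta\le4k\delta. \tag{9}$$

At the output, (9) holds for every test. Indeed $r$ has no state test, and $r$ lies in at most one of any two sibling subtrees.

Define

$$\Phi_g=\max_u\Big(F_o(y_g)-\sum_{R\in T_g}u(R)R(y_g)\Big),\qquad\rho_g=U\sum_{R\notin T_g}|R(y_g)|,$$

where $u$ ranges over the members of $\mathcal H$ with domain $T_g$. Lemma 3.2(iii) gives $\Phi_g\le0$ at inputs.

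At any other active gate, extend a maximizing $u$ to the union $T$ of $T_g$ and the test sets of the arguments with positive coefficient. This is possible because $|T|\le W$. The linear form $L=F_o-\sum_{R\in T}u(R)R$ satisfies $\Phi_g\le L(y_g)+\rho_g$. Since $\mathcal H$ is closed under restriction, it also satisfies $L(y_{g'})\le\Phi_{g'}+\rho_{g'}$ for each such argument $g'$. By (1), the hypothesis of Lemma 1.2 holds. With (9) this gives

$$\Phi_{\rm out}\le8USk^2\delta.$$

On the other hand, (9) at the output gives $\Phi_{\rm out}\ge1-\delta-4Uk^2\delta$. Hence $1\le13USk^2\delta$. But $Uk^2=2^{O(D)}$, $S<2^{D^2/12}$ and $\delta=2^{-D^2}$. This is a contradiction for large $w$. □

**Corollary 3.4.** *The lower bound of Theorem 3.3 also holds for Markov decision problems with a uniform discount factor $\gamma=1-2^{-O(\log^3n)}$.*

**Proof.** Regard stopping as a move to a cost-free absorbing state, and multiply all tail weights by $\gamma$. Under every policy of the lift, the number $T$ of steps before stopping has the same law as in the underlying chain. In particular $\mathbb E\,T^2=2^{O(D^3)}$. For $c\in C^+$, discounting changes the cost of any policy by at most

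$$\mathbb E\sum_{t<T}(1-\gamma^t)\le(1-\gamma)\,\mathbb E\,T^2.$$

Choose $\gamma$ so that this is at most $\varepsilon/2$. A reformulation of the discounted problem with error $\varepsilon/2$ is then a reformulation of the original with error $\varepsilon$. □

## 4. Approximate reformulations of generalized networks

We now allow tail weights on both sides of one. The lower bound becomes exponential, even when each hyperarc has a single tail and the network is a ring with parallel arcs.

For some fixed degree and infinitely many $k$, there is a regular graph on $\{1,\dots,k\}$ in which every set $U$ of at most $k/2$ vertices has at least $20|U|$ boundary edges (Hoory et al., 2006). Orient its edge set $E$ arbitrarily. Given positive integers $a_e$, put $\bar a=2\sum_ea_e$. For $\omega\in\{0,1\}^E$ define

$$t_i(\omega)=\frac1{\bar a}\Big(\sum_{e\text{ out of }i}a_e\omega_e-\sum_{e\text{ into }i}a_e\omega_e\Big).$$

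The vector $t(\omega)$ has sum zero and $\ell_1$ norm at most one.

**Lemma 4.1.** *There are integers $1\le a_e\le2^{O(k^2)}$ and a number $\kappa=2^{O(k^3)}$ with the following property. Let $\Omega\subseteq\{0,1\}^E$ have at least $2^{|E|-k}$ elements, let $\omega\in\Omega$, and let $y\in\mathbb R^k$ satisfy*

$$|(t(\omega')-t(\omega))\,y|\le\xi\quad\text{for all }\omega'\in\Omega.$$

*Then at least $4k/5$ coordinates of $y$ lie within $\kappa\xi$ of a common number.*

**Proof.** Write $(\nabla y)_e=y_i-y_j$ for $e=(i,j)$. We first choose the $a_e$.

Let $M$ be a matrix of $|E|-k$ independent rows in $\{0,\pm1\}^E$, and let $F$ be a set of $2k+1$ edges. The pairs $(y,z)\in\mathbb R^k\times\ker M$ are described by $2k$ linear parameters. We seek a nonzero polynomial $G_{M,F}$ in variables indexed by $F$, of degree less than $J$ in each variable, such that identically

$$G_{M,F}\Big(\big(z_e/(\nabla y)_e\big)_{e\in F}\Big)\prod_{e\in F}(\nabla y)_e^{J-1}=0. \tag{10}$$

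The left side is a polynomial in the parameters of degree less than $(2k+1)J$. So (10) imposes at most $((2k+1)J)^{2k}$ homogeneous linear conditions on $J^{2k+1}$ coefficients. A nonzero solution exists for $J=(2k+1)^{2k}+1$.

There are $2^{O(k^2)}$ pairs $(M,F)$. The product of all the $G_{M,F}$ therefore has degree $2^{O(k^2)}$ in each variable. Choose positive integers $a_e\le2^{O(k^2)}$ at which this product is nonzero.

Now let $\Omega$, $\omega$, $y$ be given. An affine subspace of dimension $j$ contains at most $2^j$ binary points. Hence there are $|E|-k$ independent differences $\omega'-\omega$ with $\omega'\in\Omega$. Let them be the rows of $M$, and put $K=M\operatorname{diag}(a)\nabla$. This is an integer matrix with entries of magnitude at most $\bar a$, and $\|Ky\|_\infty\le\bar a\xi$. Cramer's rule, applied to a maximal nonsingular submatrix, gives $y^0\in\ker K$ with

$$\|y-y^0\|_\infty\le\kappa\xi,\qquad\kappa=k!\,\bar a^{\,k}.$$

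The vector $z=\operatorname{diag}(a)\nabla y^0$ lies in $\ker M$. If $\nabla y^0$ were nonzero on a set $F$ of $2k+1$ edges, then (10) would give $G_{M,F}(a)=0$. So $y^0$ changes across at most $2k$ edges.

Each such edge is a boundary edge of two level sets of $y^0$. By expansion, the level sets of size at most $k/2$ contain at most $4k/20$ vertices in total. The remaining vertices form a single level set. □

**Theorem 4.2.** *For infinitely many $n$ there is a Leontief substitution flow problem on a generalized network with $n$ arcs, a unit demand and tail weights of $O(n^3)$ bits, for which every gainfree reformulation with error $1/(100n)$ on $C^\pm$ has size $2^{\Omega(n)}$.*

**Proof.** Take the $a_e$ of Lemma 4.1, and let $\tau=2^{-Ck^3}$ for a sufficiently large integer constant $C$. The network has vertices $1,\dots,k$, read modulo $k$, and a unit demand at vertex $1$. For each $i$ and each binary pattern on the edges of $E$ incident with $i$, there is an arc with head $i$, tail $i+1$ and weight

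$$\theta_i(\omega)=1+\tau t_i(\omega)-\tau^2,$$

where $\omega$ is any extension of the pattern. Thus $n=\Theta(k)$. Each $\omega$ selects one arc at every vertex. The selected columns form a matrix $B_\omega$ with $(B_\omega y)_{i+1}=y_{i+1}-\theta_i(\omega)y_i$.

Put $q=1-\prod_i\theta_i(\omega)$. Since $t(\omega)$ has sum zero, the arithmetic-geometric mean inequality gives $q\ge\tau^2$. The inequality $\ln(1+x)\ge x-x^2$, valid for small $x$, gives $q\le2k\tau^2$. Each entry of $B_\omega^{-1}$ is a product of fewer than $k$ consecutive weights divided by $q$. Since $\sum_i|\theta_i-1|\le2\tau$, each entry lies between $0.9/q$ and $1.1/q$. In particular the selected arcs carry a feasible flow.

Suppose the circuit supplied by Lemma 1.1 has $S\le2^k$ gates. Lemma 1.3(i) applies with $\eta\le1/2$. For each $\omega$ it gives a trace with multipliers $\lambda_g(\omega)$ and restricted vectors $y_g(\omega)\in\mathbb R^k_+$, indexed by heads. By (3) and the bounds on $B_\omega^{-1}$,

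$$\frac1{6k\tau^2}\le y_{\rm out}(\omega)_i\le\frac2{\tau^2}\quad\text{for all }i. \tag{11}$$

Let $\Omega_g(\omega)=\{\omega'\mid\lambda_g(\omega')\ge\lambda_g(\omega)\}$. Call $\omega$ *rare* at $g$ if this set has fewer than $2^{|E|-k}$ elements. All vectors rare at $g$ belong to the set of the one with least multiplier, so there are fewer than $2^{|E|-k}$ of them. We may therefore fix an $\omega$ that is rare at no gate.

Let $g$ be active for $\omega$, and let $\omega'\in\Omega_g(\omega)$. Put

$$y=\lambda_g(\omega)y_g(\omega),\qquad y'=\lambda_g(\omega)y_g(\omega').$$

By (2), (3) and (11), both vectors have entries in $[0,2/\tau^2]$, and $\|B_\omega y-B_{\omega'}y'\|_1\le1$. We use the last inequality in two ways.

Taken row by row, it shows that the total variation of $y-y'$ around the ring is at most $1+8/\tau\le9/\tau$. Hence $|t(\omega')(y-y')|\le9/\tau$.

Summed over the rows, using $\mathbf 1B_\omega y=\tau^2\mathbf 1y-\tau t(\omega)y$, it shows that $|t(\omega)y-t(\omega')y'|\le(2k+1)/\tau$.

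Together these give

$$|(t(\omega')-t(\omega))\,y|\le\xi,\qquad\xi=(2k+10)/\tau.$$

Apply Lemma 4.1 to $\Omega_g(\omega)$. It yields a number $\Phi_g$ such that at least $4k/5$ coordinates of $y_g(\omega)$ lie within $\rho_g=\kappa\xi/\lambda_g(\omega)$ of $\Phi_g$. At inputs we may take $\Phi_g=0$. Any three sets of $4k/5$ coordinates have a common element. Reading (1) at such a coordinate verifies the hypothesis of Lemma 1.2, so $\Phi_{\rm out}\le2S\kappa\xi$. With (11),

$$\frac1{6k\tau^2}\le3S\kappa\xi\le\frac{3\cdot2^k\kappa(2k+10)}{\tau}.$$

This is false for large $C$. Hence $S>2^k$, and Lemma 1.1 gives the theorem. □

Table 1 collects the results. In its second row the optimal values are at most $2^{O(\log^3n)}$, so only $O(\log^3n)$ bits of the optimum are demanded. In the third row polynomially many bits are demanded. The first and third bounds match the $O(2^n)$ construction of Section 1, up to the constant in the exponent.

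**Table 1.** Worst-case lower bounds on the size of a gainfree reformulation

| Original problem | Bits per tail weight | Costs | Additive error | Size |
|---|---|---|---|---|
| Substochastic, discount $3/4$ | $O(1)$ | $C^+$ | $0$ | $2^{\Omega(n)}$ |
| Substochastic, at most two tails | $O(\log^2n)$ | $C^+$ | $2^{-O(\log^2n)}$ | $n^{\Omega(\log n)}$ |
| Generalized network | $O(n^3)$ | $C^\pm$ | $1/(100n)$ | $2^{\Omega(n)}$ |

## 5. Applications

### 5.1. Successive approximation schemes

A *monotone scheme* is a straight-line program that starts from affine functions of $c$ and uses minimization, addition and multiplication by positive constants. The program may depend arbitrarily on $A$, $b$ and the desired accuracy. Examples include Jacobi and Gauss–Seidel iteration for a prescribed number of rounds, any fixed asynchronous schedule, and the same methods on any enlarged state space.

A scheme with linear inputs is an acyclic reformulation of proportional size, with one vertex for each input and operation. All three bounds therefore apply to it. On $C^+$, a constant term $c_0$ in an input can be replaced by $c_0\sum_jc_j$. Since $v$ is positively homogeneous, this multiplies the error by at most $n$. Corollary 3.4 now gives the following.

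**Corollary 5.1.** *There is no family of monotone schemes that approximates the optimal value of every discounted Markov decision problem within $\varepsilon$, for all costs in $[0,1]$, with a number of operations polynomial in the encoding length of the transition data, $\log(1/(1-\gamma))$ and $\log(1/\varepsilon)$.* □

Linear programming does achieve such a bound. The corollary says nothing about methods that branch on the costs, such as policy iteration, or that subtract intermediate values, such as momentum methods.

### 5.2. Extended polyhedral representations

Suppose a gainfree system has a linear image within $\ell_1$ Hausdorff distance $\varepsilon$ of $P$, or of the convex hull of the extreme points of $P$. Then it is a reformulation with error $\varepsilon$ on $C^\pm$. Table 1 therefore also bounds the size of gainfree extended polyhedral representations. In particular, Leontief systems with gain are exponentially more concise than gainfree ones as descriptions of polytopes.

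The networks of Theorem 4.2 are solvable in strongly polynomial time (Adler and Cosares, 1991). Of the two classical strongly polynomial Leontief classes, generalized networks and gainfree flows, the first thus has no subexponential reformulation into the second.

## 6. Conclusion

Gain cannot in general be removed by a polynomial-size change of formulation. Each gate of a gainfree reformulation is tied to one demand vector, and the problems constructed here need too many of them. This remains true when a small additive error is allowed.

The approximate bounds concern high accuracy, and they do not exclude small reformulations with constant relative error. We do not claim that the exponent in Theorem 3.3 is best possible. Theorem 4.2 uses costs of both signs and weights obtained by counting. It would be of interest to know whether it holds for nonnegative costs, or for explicit weights.
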